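# Data-driven $H_\infty$ predictive control without disturbance data: dimension-free bounds and a Lagrange duality gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies what is lost in data-driven $H_\infty$ state feedback when the disturbance in the data is energy-bounded but not measured. The data matrix has full row rank and every consistent system is stabilizable, but no common stabilizing gain is required. Let $\nu$ be the largest loop gain between the data uncertainty and a family of model-based designs. A predictive controller recovers the $H_\infty$ level and the output peak bounds of these designs within the factor $360(1+\nu)\mathrm e^{16\nu^2}$, in every dimension. On examples with a known input matrix, or with data from several experiments, every deterministic controller loses essentially a factor $\mathrm e^{\nu^2/(2\mathrm e)}$. If the designs share a quadratic storage function, this exponent is attained, and the worst-case minimax cost from rest is determined within a factor 11. Finally, for a family with $p$ states and a known input matrix, the Lagrange dual exceeds the minimax cost by a factor of at least $4^{p-1}/(p+1)^2$ as $\nu\to\infty$.

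## I. Introduction

Data-driven control replaces a single model by the set of all systems that could have produced the measurements. Most designs then look for one gain and one Lyapunov function for the whole set. In [1], the matrix S-lemma turns this search into a linear matrix inequality (LMI), and Frobenius norm noise bounds are treated in [2]. In [3], the S-lemma is combined with moving horizon $H_\infty$ control [4] to handle time-domain constraints. These LMIs become infeasible once the noise passes a threshold.

In [5], Wu, Guo, Li and Chen avoid the threshold by including the disturbance samples in the data. They relax an energy-bounded minimax problem by Lagrange duality, a tool used for known models in [6]. Their design is feasible on an example where those of [1], [3] are not, but they acknowledge that disturbance data are a strong requirement. This leaves two questions. How much performance is lost without disturbance data? Is the Lagrange relaxation then still accurate?

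Beyond the threshold the controller has to learn, which is the subject of minimax adaptive control [7], [8]. Finite gains were obtained in [9], and bounds based on projection estimators and on consistent model chasing in [10], [11]. A scalar peak problem is solved exactly in [12]. In [13], a gain $(Mp/L)^{O(p)}$ is proved for fully actuated systems with $p$ states, $\|A\|,\|B\|\le M$ and $\sigma_{\min}(B)>L$. A lower bound exponential in $p$ is given in [14]. These results suggest that the cost of learning is governed by the dimension.

This article shows that, under the scalar energy bound used in [5], the cost is bounded by a function of a noise-to-signal ratio $\nu$ alone. The contributions are as follows.

(1) For full-rank data whose consistent systems are all stabilizable, a predictive algorithm loses at most a factor $360(1+\nu)\mathrm e^{16\nu^2}$ against model-based design. It needs no full actuation, common Lyapunov function, online excitation or bound on the online disturbance.

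(2) The order $\nu^2$ of the exponent is optimal in the worst case among deterministic controllers. With a common storage function, the exact leading exponent is $\nu^2/(2\mathrm e)$. The lower bound uses a known input matrix or several experiments.

(3) For a family with a known input matrix and large $\nu$, the Lagrange duality gap is exponential in $p$. With disturbance data, the same family has no gap.

Section II formulates the problem. Section III presents the algorithm, the optimal exponent and the duality gap. Section IV evaluates the bounds on an example, and Section V concludes.

**Notations:** $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_2$, $\|\cdot\|_\infty$ are signal norms. $Z^+$ is the pseudo-inverse of $Z$, and $\mathrm e$ is Euler's number. $\mathcal B$ is the closed Frobenius unit ball, and $\operatorname{proj}$ is the projection onto it. Signals given on an interval are extended by zero.

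## II. Problem formulation

Consider the system
$$
\begin{aligned}
x(t+1)&=A_*x(t)+B_*u(t)+Ew(t),\\
y_1(t)&=C_1x(t)+D_1u(t),\qquad y_2(t)=C_2x(t)+D_2u(t),
\end{aligned}\tag{1}
$$
with measured state $x\in\mathbb R^p$ and constraints
$$|y_{2m}(t)|\le y_{2m,\max},\qquad t\ge0,\quad m=1,\dots,q_2.\tag{2}$$
Write $z=(x,u)$. The matrix $\Theta_*=[A_*\ B_*]$ is unknown. The other matrices are known, and $E$ has full column rank. If the disturbance directions are unknown, one takes $E=I$.

The offline data consist of transitions from one or several experiments:
$$\hat X_+=\Theta_*Z+EW,\qquad Z=\begin{bmatrix}\hat X_-\\ \hat U\end{bmatrix}.\tag{3}$$
The disturbance samples $W$ are not available.

**Assumption 1.** $Z$ has full row rank, and $\|W\|_F^2\le\hat\alpha$ for a known $\hat\alpha$.

Let $\Pi$ be the set of matrices $\Theta$ that satisfy (3) for some such $W$. Put
$$\hat\Theta=\hat X_+Z^+,\qquad R=E^+(\hat X_+-\hat\Theta Z),\qquad S=(\hat\alpha-\|R\|_F^2)^{1/2}(ZZ^T)^{-1/2}.$$

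**Lemma 1.** Under Assumption 1,
$$\Pi=\{\Theta_\Delta:=\hat\Theta+E\Delta S\ :\ \Delta\in\mathcal B\}.\tag{4}$$

**Proof:** The solutions of (3) are the pairs $\Theta=\hat\Theta+EH$, $W=R-HZ$, with $H$ arbitrary. Since $RZ^T=0$, we have $\|W\|_F^2=\|R\|_F^2+\|H(ZZ^T)^{1/2}\|_F^2$. $\square$

If $B_*$ is known, the same argument applies to $(\hat X_-,\hat X_+-B_*\hat U)$ in place of $(Z,\hat X_+)$. It gives (4) with zero columns of $S$ for $u$. Both cases are covered below. We exclude $S=0$, where the system is known, so that $\|Sz\|\ge c_0\|x\|$ for some $c_0>0$. Write $\zeta=Sz$ and $\Theta_*=\Theta_{\Delta_*}$.

With $W$ measured, one could compute $\Delta_*$ and apply a model-based gain. This is the benchmark. For each $\Delta\in\mathcal B$, let $K_\Delta$ be such a gain, and let $G_\Delta$ be the strictly causal map $v\mapsto z$ defined by
$$x(t+1)=\Theta_\Delta z(t)+Ev(t),\qquad u=K_\Delta x,\qquad x(0)=0.$$
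For positive numbers $\nu,\gamma,\rho_m$, define the seminorm
$$N(z)=\max\Big\{\frac{\|Sz\|_2}{\nu},\ \frac{\|y_1\|_2}{\gamma},\ \max_m\frac{\|y_{2m}\|_\infty}{\rho_m}\Big\}.$$
Restricting a signal to an interval does not increase $N$.

**Assumption 2.** For every $\Delta\in\mathcal B$, the gain $K_\Delta$ stabilizes $\Theta_\Delta$, and $N(G_\Delta v)\le\|v\|_2$ for all $v\in\ell_2$.

**Remark 1:** Assumption 2 holds for some gains and constants if and only if every system in $\Pi$ is stabilizable. Indeed, a stabilizing gain gives uniform bounds near its model, and $\mathcal B$ is compact. No continuity of $K_\Delta$ is required. The number $\nu$ is a noise-to-signal ratio of the data, weighted by the closed loop. By the small gain characterization of quadratic stability [15], a common gain and quadratic Lyapunov function exist only if some gain brings this ratio below one at $\Delta=0$.

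A *controller* is any deterministic causal state feedback, possibly nonlinear and with memory. For $x(0)=0$, $\alpha>0$ and without (2), the minimax cost and its Lagrange dual are
$$J_{\rm P}=\inf_{\text{controllers}}\ \sup_{\Theta\in\Pi,\ \|w\|_2^2\le\alpha}\|y_1\|_2^2,$$
$$J_{\rm D}=\inf_{\lambda\ge0}\ \inf_{\text{controllers}}\ \sup_{\Theta\in\Pi,\ w\in\ell_2}\big(\|y_1\|_2^2-\lambda^2\|w\|_2^2+\lambda^2\alpha\big).$$
Clearly $J_{\rm P}\le J_{\rm D}$. A controller with $\ell_2$-gain $\lambda$ on all of $\Pi$ gives $J_{\rm D}\le\lambda^2\alpha$.

## III. Main results

We first construct the predictive controller. We then prove a lower bound and identify the exact exponent under a common storage function. Finally, we compare $J_{\rm P}$ with $J_{\rm D}$.

### A. Moving horizon predictive control

A model $\Delta$ gives the disturbance estimate
$$\hat w(t)=E^+\big(x(t+1)-\Theta_\Delta z(t)\big)=(\Delta_*-\Delta)\zeta(t)+w(t).\tag{5}$$
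As in tube-based control [16], the algorithm tracks a nominal prediction. It keeps its model until $\hat w$ becomes large relative to that prediction. It then updates the model and corrects the old prediction instead of discarding it. The cost of a change of model is therefore unrelated to any ratio of Lyapunov functions.

**Algorithm 1.**

**1)** Set $k=0$, $t_0=0$, $\Delta_0=0$. Let $\bar z_0$ be the disturbance-free trajectory of $\Theta_{\Delta_0}$ from $x(0)$ under $K_{\Delta_0}$. Set $\sigma_0=4N(\bar z_0)$.

**2)** For $t=t_k,t_k+1,\dots$, apply
$$u(t)=\bar u_k(t)+K_{\Delta_k}\big(x(t)-\bar x_k(t)\big)$$
and compute $\hat w(t)$ from (5) with $\Delta=\Delta_k$. Go to **3)** at the first $t$ for which
$$r_k:=\Big(\sum_{i=t_k}^t\|\hat w(i)\|^2\Big)^{1/2}>\tfrac34\sigma_k.$$

**3)** Set $t_{k+1}=t+1$, $\sigma_{k+1}=4\sigma_k+6r_k$ and $\Delta_{k+1}=\operatorname{proj}(\Delta_k+\Xi_k)$, where
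$$\Xi_k=\frac1{\nu^2\sigma_k^2}\sum_{i=t_k}^t\hat w(i)\zeta(i)^T\qquad(\Xi_k=0\text{ if }\sigma_k=0).$$

**4)** Let $\hat w'$ be the restriction of $\hat w$ to $[t_k,t-1]$, and let $\tilde z=\bar z_k+G_{\Delta_k}\hat w'$. Define $v$ on $[t,\infty)$ by
$$v(t)=\hat w(t),\qquad v(i)=(\Delta_{k+1}-\Delta_k)S\tilde z(i)\quad(i>t).$$
Set $\bar z_{k+1}=\tilde z+G_{\Delta_{k+1}}v$ on $[t+1,\infty)$. Increase $k$ and return to **2)**.

**Theorem 1:** Let Assumptions 1 and 2 hold, and put $\Phi=360(1+\nu)\mathrm e^{16\nu^2}$. For every $\Theta_*\in\Pi$, $x(0)$ and $w\in\ell_2$, Algorithm 1 has the following properties.

(i) It makes finitely many updates, and $z\in\ell_2$.

(ii) $N(z)\le\Phi\max\{N(\bar z_0),\|w\|_2\}$. In particular, the $\ell_2$-gain from $w$ to $y_1$ is at most $\Phi\gamma$.

(iii) The constraints (2) hold whenever $\Phi\rho_m\max\{N(\bar z_0),\|w\|_2\}\le y_{2m,\max}$ for all $m$.

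**Proof:** Call $[t_k,t_{k+1})$ epoch $k$, and write $\omega=\|w\|_2$. If $\sigma_0=\omega=0$, then $z=0$, so we exclude this case.

*Step 1: the predictions.* We claim that $\bar z_k\in\ell_2$ is a disturbance-free trajectory of $\Theta_{\Delta_k}$ from $x(t_k)$, with $N(\bar z_k)\le\sigma_k/4$. This holds for $k=0$. Suppose it holds for $k$. By (5), $z=\bar z_k+G_{\Delta_k}\hat w$ during epoch $k$, where $\hat w$ is restricted to the epoch.

If the epoch never ends, then $\|\hat w\|_2\le3\sigma_k/4$. If it ends at $t$, then $\|\hat w'\|_2\le3\sigma_k/4$, so $N(\tilde z)\le\sigma_k$, and $z=\tilde z$ on the epoch by strict causality. In both cases,
$$N(z|_{\text{epoch }k})\le\sigma_k.\tag{6}$$

Suppose the epoch ends. By (6) and the Cauchy–Schwarz inequality, $\nu\sigma_k\|\Xi_k\|_F\le r_k$. The projection is nonexpansive and $\|S\tilde z\|_2\le\nu\sigma_k$, so $\|v\|_2^2\le2r_k^2$. Hence
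$$N(\bar z_{k+1})\le\sigma_k+\sqrt2\,r_k\le\sigma_{k+1}/4.$$
Also $\bar x_{k+1}(t+1)=\Theta_{\Delta_k}z(t)+E\hat w(t)=x(t+1)$. For $i>t$, we have $Ev(i)=(\Theta_{\Delta_{k+1}}-\Theta_{\Delta_k})\tilde z(i)$, and thus
$$\bar x_{k+1}(i+1)=\Theta_{\Delta_k}\tilde z(i)+\Theta_{\Delta_{k+1}}(G_{\Delta_{k+1}}v)(i)+Ev(i)=\Theta_{\Delta_{k+1}}\bar z_{k+1}(i).$$
The maps $G_\Delta$ are stable, so $\bar z_{k+1}\in\ell_2$. This proves the claim.

*Step 2: progress of the estimate.* For a finite epoch with $\sigma_k>0$, put
$$a_k=r_k/\sigma_k>3/4,\qquad \epsilon_k=\|w|_{\text{epoch }k}\|_2/\sigma_k.$$
By (5), $\nu^2\langle\Delta_*-\Delta_k,\Xi_k\rangle\ge a_k^2-a_k\epsilon_k$. By Step 1, $\nu\|\Xi_k\|_F\le a_k$. Therefore
$$\nu^2\big(\|\Delta_*-\Delta_k\|_F^2-\|\Delta_*-\Delta_{k+1}\|_F^2\big)\ge a_k^2-2a_k\epsilon_k\ge\tfrac{20}{21}a_k^2-21\epsilon_k^2.\tag{7}$$

*Step 3: growth of the scale.* We have $\sigma_{k+1}>8.5\sigma_k$ at every update. If $\sigma_k<10\omega$ for all $k$, there are thus finitely many epochs, and (6) gives $N(z)\le12\omega$.

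Otherwise, let $j$ be the first index with $\sigma_j\ge10\omega$. Then $\sum_{k\ge j}\epsilon_k^2\le0.01$. Since $\|\Delta_*-\Delta_j\|_F\le2$, summing (7) gives
$$\tfrac{20}{21}\sum_{k\ge j}a_k^2\le4\nu^2+0.21.\tag{8}$$
Hence there is a last epoch $n$. The function $a^{-2}\ln(4+6a)$ is decreasing and is smaller than $80/21$ at $a=3/4$. Since $\sigma_{k+1}/\sigma_k=4+6a_k$, inequality (8) yields $\sigma_n\le\mathrm e^{16\nu^2+0.84}\sigma_j$. By (6),
$$N(z)\le\sum_{k\le n}\sigma_k\le\tfrac{17}{15}\sigma_n\le3\,\mathrm e^{16\nu^2}\sigma_j.$$
If $j=0$, then $\sigma_j=4N(\bar z_0)$. If $j>0$, then (5) and (6) give $r_{j-1}\le2\nu\sigma_{j-1}+\omega$, so $\sigma_j\le(46+120\nu)\omega$. This proves (ii), and (iii) follows from the definition of $N$. In the last epoch, both the prediction and $\hat w$ belong to $\ell_2$, which gives (i). $\square$

**Remark 2:** The prediction $\bar z_k$ is generated by a cascade of $k+1$ stable systems of order $p$. Each update needs one gain for one known model. By (8), at most $8\nu^2+1$ updates occur after $\sigma_k$ has reached $10\|w\|_2$.

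### B. The optimal exponent

Consider the family
$$\Pi_{p,\nu}:\qquad x(t+1)=Ax(t)+u(t)+w(t),\qquad y_1=x,\qquad\|A\|_F\le\nu.\tag{9}$$
It has the form (4) with $E=I$ and $S=\nu[I\ 0]$. When $B_*=I$ is known, it arises from a single trajectory with $\hat X_-=(\sqrt{\hat\alpha}/\nu)I$ and $\hat X_+=\hat U$. The gain $K=-A$ satisfies Assumption 2 with this $\nu$ and $\gamma=1$. If $A$ is known, then $J_{\rm P}=J_{\rm D}=\alpha$, because $w(0)$ alone can force $\|x(1)\|^2\ge\alpha$.

The next lemma adapts the idea in [14] of revealing the system one direction at a time.

**Lemma 2.** Fix a controller and a history ending in $x(t)\ne0$. Let $a_1,\dots,a_k>0$ with $k\le p$. There is a matrix $A$ with $\|A\|_F^2=\sum a_i^2$ for which the continuation $x(s+1)=Ax(s)+u(s)$, $s\ge t$, satisfies
$$\|x(t+i)\|\ge a_1\cdots a_i\|x(t)\|,\qquad i=1,\dots,k.$$

**Proof:** Write $x_i=x(t+i)$. Suppose $x_0,\dots,x_i$ are fixed, with orthonormal Gram–Schmidt vectors $f_0,\dots,f_i$ and $d_i=f_i^Tx_i>0$. Suppose also that $Af_0,\dots,Af_{i-1}$ are fixed. The next input is then determined.

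Choose a unit vector $n$, orthogonal to $x_0,\dots,x_i$ if $i+1<p$, and set $Af_i=\pm a_{i+1}n$. The two resulting values of $n^Tx_{i+1}$ differ by $2a_{i+1}d_i$, so one sign gives $|n^Tx_{i+1}|\ge a_{i+1}d_i$. This is a lower bound on $\|x_{i+1}\|$, and also on $d_{i+1}$ if $i+1<p$. After $k$ steps, set $A=0$ on the orthogonal complement of $f_0,\dots,f_{k-1}$. $\square$

**Theorem 2:** For the family (9) with $p\ge\nu^2/\mathrm e$,
$$J_{\rm D}\ge J_{\rm P}\ge\mathrm e^{\nu^2/\mathrm e}\alpha.$$

**Proof:** Write $\nu^2=k\mathrm e+b$ with an integer $k\ge0$ and $b\in(0,\mathrm e]$. Then $k+1\le p$. Spend the whole energy at time zero so that $\|x(1)\|^2\ge\alpha$. Apply Lemma 2 with $a_1=\dots=a_k=\sqrt{\mathrm e}$ and $a_{k+1}=\sqrt b$. The last two states cost at least $\mathrm e^k(1+b)\alpha$. By convexity, $\mathrm e^{b/\mathrm e}\le1+b$ on $[0,\mathrm e]$. $\square$

Thus the order of the exponent in Theorem 1 cannot be improved. The exact constant can be found when the gains depend on the model but the storage function does not.

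**Assumption 3.** There is $V(x)=x^TPx$ with $P>0$ such that, for all $\Delta\in\mathcal B$, $x$, $v$ and $z=(x,K_\Delta x)$,
$$V(\Theta_\Delta z+Ev)-V(x)\le\|v\|^2-\max\Big\{\frac{\|Sz\|^2}{\nu^2},\frac{\|y_1\|^2}{\gamma^2}\Big\},\qquad y_{2m}^2\le\rho_m^2V(x).\tag{10}$$

This implies Assumption 2. It holds for (9) with $P=I$ and $\gamma=1$, for every $\nu$.

Apply $u(t)=K_{\Delta_t}x(t)$ with any causal sequence $\Delta_t\in\mathcal B$, and compute $\hat w(t)$ with $\Delta_t$. For $x(0)=0$, summing (10) gives
$$N(z)\le\|\hat w\|_2.\tag{11}$$
For numbers $c_t>0$, put
$$\theta_t=\frac{\|\zeta(t)\|^2}{\nu^2},\qquad a_t=\frac{\|\hat w(t)\|}{\sqrt{\theta_t+c_t}},\qquad g(a)=\max\Big\{a^2,\ 1+\frac{a^2}{\mathrm e}\Big\}.$$
Let $\varphi(a)=a^2/\mathrm e$ for $0\le a\le\sqrt{\mathrm e}$, and $\varphi(a)=2a/\sqrt{\mathrm e}-1$ otherwise. This function is convex, increasing and $(2/\sqrt{\mathrm e})$-Lipschitz. The inequality $\ln s\le s-1$ gives
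$$\ln g(a)\le\varphi(a)\le a^2/\mathrm e.\tag{12}$$
We use the projected normalized gradient estimator
$$\Delta_{t+1}=\operatorname{proj}\Big(\Delta_t+\frac{\hat w(t)\zeta(t)^T}{\nu^2(\theta_t+c_t)}\Big).\tag{13}$$
Part (i) below is the classical energy bound for such estimators, cf. [17].

**Lemma 3.** (i) Start (13) from zero at any time, and suppose that $c_t\ge\|w\|_2^2$ from then on. Whatever inputs are applied, its own errors satisfy $\sum a_t^2\le\nu^2+1$.

(ii) Let Assumption 3 hold and $u(t)=K_{\Delta_t}x(t)$. If $V(x(t))+\mathrm ec_t\le U$ and $U^+=g(a_t)U$, then
$$V(x(t+1))+\mathrm ec_t\le U^+,\qquad\|\hat w(t)\|^2\le\mathrm e\,(U^+-U).$$

**Proof:** Omit time indices. For (i), expansion using (5) shows that $\nu^2\|\Delta_*-\Delta\|_F^2$ increases in one step by at most
$$-\frac{2\langle\hat w-w,\hat w\rangle}{\theta+c}+\frac{\theta\|\hat w\|^2}{(\theta+c)^2}=-a^2+\frac{2\langle w,\hat w\rangle}{\theta+c}-\frac{c\|\hat w\|^2}{(\theta+c)^2}\le-a^2+\frac{\|w\|^2}{c}.$$
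Sum this inequality and use $\|\Delta_*\|_F\le1$.

For (ii), taking $v=0$ in (10) gives $\theta\le V$. Hence
$$V^+\le V-\theta+a^2(\theta+c)\le\max\{1,a^2\}V+a^2c,$$
and so $V^++\mathrm ec\le g(a)(V+\mathrm ec)$. Finally, $\|\hat w\|^2\le a^2U\le\mathrm e\,(g(a)-1)U$. $\square$

**Theorem 3:** Let Assumptions 1 and 3 hold, and let $x(0)=0$.

(i) The controller $u=K_{\Delta_t}x$, with (13), $\Delta_0=0$ and $c_t=\alpha$, gives $N(z)^2\le11\,\mathrm e^{\nu^2/\mathrm e}\alpha$ whenever $\|w\|_2^2\le\alpha$. In particular,
$$J_{\rm P}\le11\,\mathrm e^{\nu^2/\mathrm e}\gamma^2\alpha.$$

(ii) For $\nu\ge1$, there is a controller that uses no bound on $w$ and satisfies
$$N(z)^2\le\exp\big(\nu^2/\mathrm e+C\nu^{7/4}\big)\|w\|_2^2\qquad\text{for all }w\in\ell_2,$$
where $C$ is an absolute constant.

**Proof:** For (i), start from $U=\mathrm e\alpha$. Lemma 3, (11) and (12) give
$$N(z)^2\le\mathrm e\sup U\le\mathrm e^2\,\mathrm e^{(\nu^2+1)/\mathrm e}\alpha,$$
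and $\mathrm e^{2+1/\mathrm e}<11$.

For (ii), we mix estimators started at different times, an idea from adaptive online learning [18]. Put
$$M=\lceil\nu^{1/4}\rceil,\qquad\Lambda=\Big(1+\frac1M\Big)\frac{\nu^2+1}{\mathrm e}+3\nu M(M+1)\ln M.$$

*The controller.* Apply $u=0$ until the state is first nonzero. That state equals $Ew(s)$ for some $s$, and we set $c^{(1)}=\|w(s)\|^2$. Then proceed in phases $j=1,2,\dots$

At the start of phase $j$, set $U=4c^{(j)}$, start estimator $j$ from zero, and keep only the newest $M$ estimators. During the phase, each estimator $i$ runs (13) with $c_t=c^{(j)}$, producing its own $\Delta_{i,t}$ and $a_{i,t}$. Apply $u=K_{\Delta_t}x$ with $\Delta_t=\sum_i\pi_{i,t}\Delta_{i,t}$. The weights sum to one and satisfy
$$\pi_{i,t}\propto\exp\Big(-\frac1{3\nu M}\sum_s\varphi(a_{i,s})\Big),$$
where $s$ runs over the earlier times of the phase. After each step, multiply $U$ by $g(a_t)$. End the phase as soon as $U>4c^{(j)}\mathrm e^{\Lambda/M}$, and put $c^{(j+1)}=U$.

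By (10) and induction, each phase starts with $V\le c^{(j)}$, and Lemma 3(ii) applies throughout. Since $U$ never decreases, $\|\hat w\|_2^2\le\mathrm e\sup U$.

*One phase.* By (5), the values $a_{i,t}$ differ by at most $2\nu$. Thus the losses $(\varphi(a_{i,t})-\min_l\varphi(a_{l,t}))/(3\nu)$ lie in $[0,1]$.

We use the exponential weights bound of [19]. For at most $M$ experts, losses in $[0,1]$ and multiplier $\beta\in(0,1)$, the total mixed loss is at most $(L_i\ln(1/\beta)+\ln M)/(1-\beta)$, where $L_i$ is the total loss of any expert $i$. Here $\beta=\mathrm e^{-1/M}$, so $1/(1-\beta)\le M+1$.

By (12) and convexity, $\ln g(a_t)\le\sum_i\pi_{i,t}\varphi(a_{i,t})$. Adding back the nonnegative minima, we obtain, for every estimator $i$ present in a phase,
$$\sum_{\text{phase}}\ln g(a_t)\le\Big(1+\frac1M\Big)\sum_{\text{phase}}\varphi(a_{i,t})+3\nu(M+1)\ln M.\tag{14}$$

*All phases.* Let $\omega=\|w\|_2$. Note that $c^{(j+1)}\ge4c^{(j)}$. If $c^{(j)}<\omega^2$ for all $j$, there is a last phase, and $\sup U\le4\mathrm e^{\Lambda/M}\omega^2$.

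Otherwise, let $j$ be the first phase with $c^{(j)}\ge\omega^2$. If $j>1$, the last step of phase $j-1$ has $a_t\sqrt{c^{(j-1)}}\le(2\nu+1)\omega$ by (5). Since $g(a)\le1+a^2$,
$$c^{(j)}\le16(1+\nu)^2\mathrm e^{\Lambda/M}\omega^2.$$
This also holds for $j=1$.

Estimator $j$ is present in phases $j,\dots,j+M-1$. By Lemma 3(i), (12) and (14), the sum of $\ln g(a_t)$ over these phases is at most $\Lambda$. A completed phase contributes more than $\Lambda/M$, so they cannot all be completed. Hence $\sup U\le4^M\mathrm e^\Lambda c^{(j)}$, and (11) gives
$$N(z)^2\le16\,\mathrm e\,(1+\nu)^2\,4^M\mathrm e^{(1+1/M)\Lambda}\omega^2.$$
The logarithm of the factor multiplying $\omega^2$ is $\nu^2/\mathrm e+O(\nu^{7/4})$. $\square$

Taken over all problems satisfying Assumptions 1 and 3 with a given $\nu$, Theorems 2 and 3 give
$$\mathrm e^{\nu^2/\mathrm e}\le\sup\frac{J_{\rm P}}{\gamma^2\alpha}\le11\,\mathrm e^{\nu^2/\mathrm e},\qquad \ln\sup\frac{J_{\rm D}}{\gamma^2\alpha}=\frac{\nu^2}{\mathrm e}+O(\nu^{7/4})\quad(\nu\to\infty).\tag{15}$$

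**Remark 3:** The relations (15) remain true when $B_*$ is unknown and several experiments are allowed. Take $2p$ one-step experiments with $Z=\sqrt{\hat\alpha}\operatorname{diag}(I/\nu_0,I/\eta)$ and $\hat X_+=[0\ I]Z$, where $0<\eta<1$. Then $\Pi\supset\Pi_{p,\nu_0}$. The gains $-B^{-1}A$ satisfy Assumption 3 with $P=I$, $\gamma=1$ and $\nu^2=\nu_0^2(1+\eta^2/(1-\eta)^2)$. Now let $\eta\to0$ with $\nu$ fixed. For a single trajectory with both matrices unknown, the upper bounds hold, but we do not claim that they are sharp.

**Remark 4:** The scalar energy bound is essential. Under the matrix bound $WW^T\le\hat\alpha I$, the data of (9) give the ball $\|A\|\le\nu$. For $k\le p/2$, the vectors $n$ in Lemma 2 can be chosen mutually orthogonal, so that $\|A\|=\max a_i$. Hence $J_{\rm P}\ge\nu^{2\lfloor p/2\rfloor}\alpha$, and no dimension-free bound exists for any $\nu>1$.

### C. The Lagrange duality gap

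By (15), the two costs have the same leading exponent in the worst case over all dimensions. On a given problem they can nevertheless be far apart. A controller with a near-optimal $\ell_2$-gain must cancel the dynamics indicated by recent data, and the adversary can then reverse their sign. For scalar systems, sign uncertainty is studied in [20], [21]. The proof below makes the resulting factor 2 compound $p$ times.

**Theorem 4:** For the family (9) and every fixed $p$,
$$J_{\rm P}\le4(p+1)^2\Big(1+\frac{\nu^2}p\Big)^p\alpha\quad\text{if }\nu^2\ge2p,\qquad\liminf_{\nu\to\infty}\frac{J_{\rm D}}{(4\nu^2/p)^p\,\alpha}\ge1.$$
Consequently,
$$\liminf_{\nu\to\infty}\frac{J_{\rm D}}{J_{\rm P}}\ge\frac{4^{p-1}}{(p+1)^2}.$$

**Proof:** *Step 1: the minimax cost.* By scaling, let $\alpha=1$, and put $\kappa=\nu^2/p$. Apply $u(t)=-\hat A_tx(t)$, where $\hat A_t$ minimizes
$$\kappa^{-1}\|A\|_F^2+\sum_{s<t}\|x(s+1)-u(s)-Ax(s)\|^2.$$
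By the recursive least squares identity, the minimum increases from $t$ to $t+1$ by
$$b_t=\frac{\|x(t+1)\|^2}{h_t},\qquad h_t=1+x(t)^T\Big(\kappa^{-1}I+\sum_{s<t}x(s)x(s)^T\Big)^{-1}x(t).$$
Evaluating the objective at the true matrix gives $\sum b_t\le p+1$. Since $\|x\|_2^2=\sum b_th_t$, it suffices to prove $h_t\le4(p+1)(1+\kappa)^p$.

Let $\mu_t=\max\{1,\max_{s\le t}\|x(s)\|^2\}$, and call $s$ a record if $\mu_{s+1}>\mu_s$. Fix $t$. Let $t_1<\dots<t_n$ be the last $p$ records before $t$, or all of them if there are fewer, and put $t_{n+1}=t$. Then $\mu_{t_{i+1}}=b_{t_i}h_{t_i}$ for $i\le n$.

Dropping samples from the sum defining $h_{t_i}$ can only increase it. The matrix determinant lemma, expansion in principal minors and Hadamard's inequality therefore give
$$\prod_{i=1}^{n+1}h_{t_i}\le\det\Big(I+\kappa\sum_{i=1}^{n+1}x(t_i)x(t_i)^T\Big)\le\sum_{\substack{\mathcal J\subset\{1,\dots,n+1\}\\|\mathcal J|\le p}}\kappa^{|\mathcal J|}\prod_{i\in\mathcal J}\mu_{t_i}.$$
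Each product on the right is at most $\prod_{i=2}^{n+1}\mu_{t_i}$. Indeed, $\mathcal J$ omits an index if $n=p$, and $\mu_{t_1}=1$ if $n<p$. Cancelling this product and using $b\le\mathrm e^{b-1}$, we obtain
$$h_t\le\mathrm e^{p+1-n}\sum_{j\le p}\binom{n+1}j\kappa^j.$$
For $n=p$, this is at most $\mathrm e(p+1)(1+\kappa)^p$. For $n<p$, it is at most $\mathrm e^2(1+\kappa)^p$, since $1+\kappa\ge\mathrm e$. Both are within the required bound.

*Step 2: consequences of a small dual value.* Fix $0<\Gamma<(2/\sqrt p)^p$. The supremum of $\|y_1\|_2^2-\lambda^2\|w\|_2^2$ is nonnegative. It thus suffices to show that, for large $\nu$, it is infinite for every controller and every $\lambda\le\Gamma\nu^p$.

Suppose it is finite. After rescaling the controller, we may assume that it is at most one. Then $\|u(0)\|\le1$, and for every admissible $A$ and every $w$,
$$\|x(t+1)\|\le1+\Gamma\nu^p\sum_{s\le t}\|w(s)\|.\tag{16}$$

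Present to the controller a unit vector $x(1)$, followed by $x(t+1)=\nu\Delta_tx(t)+u(t)$, with $\Delta_t\in\mathcal B$ chosen below. In the variables $\xi_t=\nu^{1-t}x(t)$ and $v_t=\nu^{-t}u(t)$, this reads $\xi_{t+1}=\Delta_t\xi_t+v_t$. For any fixed $\Delta\in\mathcal B$, the history is the response of the time-invariant system $A=\nu\Delta$ to a disturbance with
$$\|w(0)\|\le2,\qquad w(s)=\nu^s(\Delta_s-\Delta)\xi_s\quad(s\ge1).\tag{17}$$

A history ending at time $t$ could be continued as in Lemma 2, with $k=p$ and $a_i=\nu/\sqrt p$. Applying (16) and (17) to that continuation gives, for $\nu\ge1$,
$$\|\xi_t\|\le p^{p/2}\Big(1+2\Gamma+2\Gamma\sum_{s<t}\|\xi_s\|\Big).$$
So, for fixed $t$, the vectors $\xi_t$ are bounded uniformly in $\nu$ and in the controller. All $O(\cdot)$ terms below are uniform in the same sense.

*Step 3: forced cancellation.* Let $n_1=\xi_1$. For $t>1$, let $n_t$ be a unit vector orthogonal to all $\xi_s$ with $\max\{0,t-p\}<s<t$. For $t\ge2p+2$, choose its sign so that $n_t^Tn_{t-p}\ge0$. Put $d_t=|n_t^T\xi_t|$ and
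$$\Delta_0=0,\qquad\Delta_t=\Delta_{t-1}+\beta_tF_t,\qquad F_t=n_{t+1}n_t^T.$$

Let $t\ge p+1$, assume $\Delta_1,\dots,\Delta_t\in\mathcal B$, and take $\Delta=\Delta_t$ in (17). By the choice of the vectors $n_s$, we have $w(s)=0$ for $t-p<s\le t$, and $\|w(t-p)\|\le\nu^{t-p}|\beta_t|\|\xi_{t-p}\|$. The earlier terms sum to $O(\nu^{t-p-1})$. Hence (16) gives
$$\|\xi_{t+1}\|\le\Gamma|\beta_t|\,\|\xi_{t-p}\|+O(1/\nu).\tag{18}$$
The input $v_t$ is fixed before $\beta_t$, and (18) also holds for the choice $\beta_t=0$. Therefore $\Delta_{t-1}\xi_t+v_t=O(1/\nu)$, and
$$\xi_{t+1}=\pm\beta_td_t\,n_{t+1}+O(1/\nu),\qquad d_{t+1}=|\beta_t|d_t+O(1/\nu).\tag{19}$$

*Step 4: sign reversal.* Choose $a,\epsilon>0$ with $(2a)^p>\Gamma$ and $a\sqrt p+(p+1)\epsilon<1$. Set
$$\beta_t=\begin{cases}\pm\epsilon,&1\le t\le p+1,\\ a,&p+2\le t\le2p+1,\\ -2a,&2p+2\le t\le3p+1,\\ a,&t=3p+2.\end{cases}$$
In the first range, choose the sign as in Lemma 2 so that $d_{t+1}\ge\epsilon d_t$.

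We check by induction that $\Delta_t\in\mathcal B$ for large $\nu$. As long as this holds, (19) keeps $d_t$ bounded away from zero and gives $\xi_s=\pm d_sn_s+O(1/\nu)$ for $s\ge p+2$. Any $p$ consecutive vectors $n_s$ with $s\ge p+2$ are then orthonormal up to $O(1/\nu)$, and so $n_{s+p}=n_s+O(1/\nu)$.

Up to the same error, $F_{p+2},\dots,F_{2p+1}$ are orthonormal, and $\Delta_t-\Delta_{p+1}$ is a combination of them with coefficients in $\{0,\pm a\}$. This uses only the states $\xi_1,\dots,\xi_t$. Thus
$$\|\Delta_t\|_F\le(p+1)\epsilon+a\sqrt p+O(1/\nu)<1,$$
which closes the induction.

Finally, (19) gives $\|\xi_{3p+3}\|=a(2a)^pd_{2p+2}+O(1/\nu)$. By (18), the same norm is at most $a\Gamma d_{2p+2}+O(1/\nu)$. For large $\nu$, this contradicts $(2a)^p>\Gamma$. $\square$

## IV. Numerical example

Consider (9) with $p=100$ and $\alpha=1$. With disturbance data, the minimax cost is 1.

Without them, no common gain $K$ and quadratic Lyapunov function $V=x^TPx$ exist for $\nu\ge1$. To see this, let $x$ be a unit vector and take $A=\pm\nu xx^T$. The average of $V((A+K)x)$ over the two signs is at least $\nu^2V(x)$. Designs of the type in [1], [3] are therefore infeasible.

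The table evaluates the proved bounds on $J_{\rm P}$; it does not report simulations.

| $\nu$ | Lower bound (Theorem 2) | Upper bound (Theorem 3) | Lower bound under the matrix noise bound (Remark 4) |
|---|---|---|---|
| 2 | 4.3 | 48 | $2^{100}$ |
| 3 | 27 | 302 | $3^{100}$ |
| 5 | $9.8\times10^3$ | $1.1\times10^5$ | $5^{100}$ |

At twice the threshold noise amplitude, the cost is at most 48 in every dimension. Enclosing the energy bound in a matrix bound loses this guarantee. For $p=10$ and large $\nu$, Theorem 4 shows that the Lagrange dual overestimates the minimax cost by a factor above 2000.

## V. Conclusion

This article has bounded the value of disturbance data in $H_\infty$ predictive control. For full-rank, energy-bounded data whose consistent systems are all stabilizable, model-based performance is recovered within a dimension-free factor $\mathrm e^{O(1+\nu^2)}$. With a common storage function, the worst-case leading exponent is exactly $\nu^2/(2\mathrm e)$. The Lagrange relaxation can lose a factor exponential in the state dimension.

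Two questions remain open. Without a common storage function, the best constant in the exponent is only located between $1/(2\mathrm e)$ and 16. It is also unknown whether a smaller loss is possible when the data form a single trajectory and both system matrices are unknown.
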